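# Limit theorems for $p$-variations of stable Lévy processes on a path-dependent time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a strictly $\alpha$-stable Lévy process, $0<\alpha<2$, and let $\alpha/2<p<\alpha$. The centred equidistant $p$-variation of $L$ converges to an $\alpha/p$-stable process. We ask whether this survives when $L$ is observed at the times $\tau(i/n)$, where the clock $\tau$ is a $C^s$ function with positive derivative, $s>1$, which may depend on the path. Almost surely, the limit theorem holds for all $C^s$ clocks at once if and only if $s>\alpha/(2p-\alpha)$, or equality holds and $s$ is an integer. Below this exponent, a single clock arbitrarily close to the identity can add any prescribed continuous process starting at zero to the limit, along a subsequence. For clocks made of stopping times, the necessary and sufficient condition for convergence in probability is $s>2-p/\alpha$. We also find the exact almost sure order of the worst error over a $C^s$ ball. For $p>1$ both thresholds hold for solutions of SDEs with locally bounded drift and additive noise $L$.

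## 1. Introduction

Power variations are a standard tool for deciding what kind of noise drives a time series. Their limit theory usually takes the time axis as given. For a geological record it is not given: it is reconstructed from the same material as the signal. A dating error may therefore depend on the whole signal, including its future.

An example is the work of Hein, Imkeller and Pavlyukevich [7], which was motivated by Greenland ice-core data. They consider $X=L+Y$, with $L$ an $\alpha$-stable Lévy process, and the statistic
$$V_p^n(X)_t=\sum_{i=1}^{[nt]}|\Delta_i^nX|^p,\qquad \Delta_i^nX=X_{i/n}-X_{(i-1)/n}.$$
For $p>\alpha/2$, and under regularity conditions on $Y$, they show that the centred statistic converges in law to an $\alpha/p$-stable process. The dependence between $Y$ and $L$ is left completely free.

In this paper we grant the same freedom to the time axis. The observed process is $X\circ\tau$, where $\tau$ is an increasing function that may depend on $X$. How smooth must $\tau$ be for the limit theorem to remain true?

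For $p>\alpha$ the clock is harmless, because stable paths have finite strong $q$-variation for every $q>\alpha$ [2]. For $p\le\alpha$ the centring cancels a divergent sum, and this cancellation is what a dependent clock can upset. For $\alpha/2<p<\alpha$ we find two critical Hölder exponents,
$$s_0=2-\frac p\alpha\quad<\quad s_1=\frac{\alpha}{2p-\alpha}.$$
The first governs non-anticipating clocks and the second arbitrary ones. As $p$ decreases from $\alpha$ to $\alpha/2$, the exponent $s_1$ increases from $1$ to $\infty$. It thus interpolates between the threshold for strong variation and the threshold of [7].

Here is where the exponents come from. After the contribution of the jumps is removed, each increment leaves a centred remainder of size $n^{-p/\alpha}$ with finite variance. A $C^s$ clock can shift the grid by a fixed fraction of a step, separately on blocks of $k=n^{1-1/s}$ steps. Choosing the better position on each block gains $n^{-p/\alpha}(n/k)\sqrt k$, which is of order one at $s=s_1$. A non-anticipating clock can only stop each step early or late by a fraction $n^{1-s}$. This gains $n^{-p/\alpha}n^{2-s}$, which is of order one at $s=s_0$.

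Section 2 contains the results, and Section 3 applies them to the estimation of $\alpha$. Section 4 studies the remainder of one increment. Sections 5 and 6 give the upper and lower bounds for arbitrary clocks, Section 7 treats non-anticipating clocks, and Section 8 removes the perturbation $Y$.

We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\mathbb I$ for indicators. The positive constants $c,C$ may change from line to line.

## 2. Object of study and main results

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbf P)$ satisfy the usual hypotheses. Let $L$ be a strictly $\alpha$-stable $(\mathcal F_t)$-Lévy process, $0<\alpha<2$, with Lévy measure $\nu\ne0$. Throughout,
$$\alpha/2<p\le\alpha,\qquad \rho=p/\alpha .$$
The compensated sum of the $p$-th powers of the jumps is
$$L'_t=\lim_{\varepsilon\downarrow0}\Big(\sum_{r\le t}|\Delta L_r|^p\,\mathbb I_{\{|\Delta L_r|>\varepsilon\}}-t\int_{|x|>\varepsilon}|x|^p\,\nu(dx)\Big),\tag{2.1}$$
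where for $p=\alpha$ the integral is restricted to $|x|\le1$. This is a spectrally positive $1/\rho$-stable process, and a martingale if $p<\alpha$.

Put $B(h)=\mathbf E(|L_h|^p-L'_h)$, which is finite by Lemma 4.1. By scaling,
$$B(h)=h^\rho\,\mathbf E|L_1|^p\quad(p<\alpha),\qquad B(h)=hB(1)+\nu(|x|>1)\,h\ln(1/h)\quad(p=\alpha).$$

A *clock* is a $C^1$ function $\tau:[0,1]\to[0,\infty)$ with $\tau(0)=0$ and derivative $\dot\tau>0$. A random clock is *non-anticipating* if every $\tau(t)$ is a stopping time. For $s>1$ we use the space $C^s[0,1]$ with the norm
$$\|f\|_s=\max_{r\le[s]}\|f^{(r)}\|+\sup_{t\ne u}\frac{|f^{([s])}(t)-f^{([s])}(u)|}{|t-u|^{s-[s]}} .$$
For integer $s$ the last term is omitted, and $f^{(s)}$ is required to be continuous.

We consider $X=L+Y$ under the following assumption, which places no restriction on the dependence between $Y$ and $L$.

**(A)** Either $Y=0$, or $p>1$ and $Y$ has continuous paths of locally finite variation.

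The centred $p$-variation on the clock $\tau$, and its error, are
$$U_n(X,\tau)_t=V_p^n(X\circ\tau)_t-\sum_{i=1}^{[nt]}B(\Delta_i^n\tau),\qquad R_n(X,\tau)_t=U_n(X,\tau)_t-L'_{\tau([nt]/n)} .$$
If $\|R_n(X,\tau)\|\to0$, then $U_n(X,\tau)\to L'\circ\tau$ in the Skorokhod topology. For $\tau=\mathrm{id}$ this is a pathwise form of the limit theorem in [7]. The centring uses the true step lengths, so the failures found below persist even if the clock is known.

The first theorem gives the size of the worst error.

**Theorem 2.1.** *Let $p<\alpha$ and $s>1$. For $0<\eta\le1/2$, let $E_n(\eta)$ be the supremum of $\|R_n(L,\tau)\|$ over all clocks with $\|\tau-\mathrm{id}\|_s\le\eta$. There are $c,C>0$, not depending on $\eta$, such that almost surely*
$$c\,\eta^{\frac1{2s}}\le\liminf_{n\to\infty}\frac{E_n(\eta)}{n^{\frac12+\frac1{2s}-\rho}}\le\limsup_{n\to\infty}\frac{E_n(\eta)}{n^{\frac12+\frac1{2s}-\rho}}\le C\,\eta^{\frac1{2s}} .$$

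The exponent of $n$ vanishes at $s=s_1$. Since there are no logarithmic corrections, the critical case can be decided too.

**Theorem 2.2.** *Assume (A), and let $s>1$ and $s_1=\alpha/(2p-\alpha)$.*

*(i) Suppose that $s>s_1$, or that $s=s_1$ is an integer. Then, outside a single null set, $\|R_n(X,\tau)\|\to0$ for every clock $\tau\in C^s$. For $p=\alpha$ this covers all $s>1$.*

*(ii) Suppose that $s<s_1$. Let $0<\eta\le1/2$, and let $Z$ be any continuous process on $[0,1]$ with $Z_0=0$, not necessarily adapted. There are a random clock $\tau$ with $\tau(1)=1$ and $\|\tau-\mathrm{id}\|_s\le\eta$, and deterministic $n_j\to\infty$, such that*
$$\|R_{n_j}(X,\tau)-Z\|\to0\quad\text{a.s.}$$

*(iii) Suppose that $s=s_1$ is not an integer. Then (ii) holds for every such $Z$ whose paths have Lipschitz constant at most $c\,\eta^{1/(2s)}$, where $c>0$ does not depend on $\eta$.*

For example, the limit theorem holds for all $C^2$ clocks exactly when $p\ge3\alpha/4$. In case (ii), take $Z_t=t(W-L'_1)$ with an arbitrary random variable $W$. Then $U_{n_j}(X,\tau)_1\to W$. A smooth and arbitrarily small dating error can therefore produce, along a subsequence, any limit variable at all.

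The price of dependence is lower if the clock cannot see the future.

**Theorem 2.3.** *Assume (A), and let $p<\alpha$ and $s_0=2-\rho$.*

*(i) If $s>s_0$, then $\|R_n(X,\tau)\|\to0$ in probability for every non-anticipating clock with paths in $C^s$.*

*(ii) For every $0<\eta\le1/2$ there are a non-anticipating clock with $\tau(1)=1$ and $\|\tau-\mathrm{id}\|_{s_0}\le\eta$, and a constant $c>0$, such that*
$$\limsup_{j\to\infty}R_{4^j}(X,\tau)_1\le-c\quad\text{a.s.}$$
*In particular, $U_n(X,\tau)_1$ does not converge in law to $L'_1$.*

For comparison, a clock independent of $L$ needs no Hölder condition. Indeed, for $p<\alpha$, Lemma 4.1 and Doob's inequality give $\mathbf E[\|R_n(L,\tau)\|^2\mid\tau]\le C\sum_i(\Delta_i^n\tau)^{2\rho}\to0$.

An integrated drift is continuous and of finite variation, which gives the following consequence.

**Corollary 2.1.** *Let $1<p\le\alpha$, let $f$ be measurable and locally bounded, and let $X$ solve*
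$$X_t=x+\int_0^tf(r,X_r)\,dr+L_t,\qquad t\ge0 .$$
*Then Theorem 2.2 holds for $X$, and so does Theorem 2.3 if $p<\alpha$.*

Stable limits for power variations along deterministic partitions go back to Greenwood [5] and to Greenwood and Fristedt [6]. The equidistant theorem is in [7]; see also Todorov and Tauchen [14, Remark 3.8]. Barndorff-Nielsen and Shephard [1] study power variations under time changes of stochastic volatility type. Rosenbaum and Tankov [10] sample at hitting times, and Theopold and Vetter [13] at stopping times generated by a specified scheme.

Closest in spirit are two papers on quadratic variation. Davis, Obłój and Siorpaes [4] show that unrestricted random partitions can give Brownian motion any non-decreasing quadratic variation, whereas partitions made of stopping times cannot. Theorem 2.2(ii) is an analogue of this phenomenon for the images of the equidistant grids under one smooth function. Cont and Das [3] prove invariance of quadratic variation along balanced partitions. For Brownian paths their null set depends on the partition sequence, so path-dependent clocks are not covered. To our knowledge, neither of the thresholds $s_0,s_1$ has appeared before.

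Among our tools, the chaining with truncation in Section 5 is due to Ossiander [9], and the bump functions in Section 6 are the usual device for entropy lower bounds [8]. We leave open whether a clock with $s_0<s\le s_1$ can produce a wrong limit along the full sequence.

## 3. Application to the estimation of the stability index

The centring involves the clock, but a ratio of two power variations does not. Consider the two-scale estimator of [14],
$$\hat\alpha_n=\frac{p}{\log_2\big(2V_p^n(X\circ\tau)_1/V_p^{2n}(X\circ\tau)_1\big)} .$$

**Corollary 3.1.** *Assume (A), let $p<\alpha$, and let $s$ be as in Theorem 2.2(i). Almost surely, for every clock $\tau\in C^s$,*
$$n^{1-\rho}(\hat\alpha_n-\alpha)\to-\frac{\alpha^2(1-2^{\rho-1})}{p\ln2}\cdot\frac{L'_{\tau(1)}}{\mathbf E|L_1|^p\int_0^1\dot\tau^{\,\rho}\,dt}.$$

**Proof.** We have $\sum_i(\Delta_i^n\tau)^\rho=n^{1-\rho}\int_0^1\dot\tau^{\,\rho}dt+O(n^{1-\rho-\min(s-1,1)})$. The error tends to zero since $s>s_0$. By Theorem 2.2(i),
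$$V_p^n(X\circ\tau)_1=n^{1-\rho}\,\mathbf E|L_1|^p\int_0^1\dot\tau^{\,\rho}dt+L'_{\tau(1)}+o(1).$$
Insert this for $n$ and $2n$, and expand the logarithm. ∎

To indicate the sizes involved, take the value $\alpha=1.75$ discussed for the ice-core data in [7], and $p=1.4$. Then $s_0=6/5$ and $s_1=5/3$. Corollary 3.1 applies to every $C^2$ chronology, however it was derived from the record.

## 4. The remainder of a single increment

For $0\le a\le b$ set
$$\xi(a,b)=|L_b-L_a|^p-(L'_b-L'_a)-B(b-a).$$
Then
$$R_n(L,\tau)_t=\sum_{i\le[nt]}\xi\big(\tau(\tfrac{i-1}n),\tau(\tfrac in)\big).\tag{4.1}$$

Let $\theta=p\wedge1$, and define
$$g(x,y)=|x+y|^p-|x|^p-|y|^p,\qquad G(x,y)=(x\wedge y)^\theta(x\vee y)^{p-\theta}\quad(x,y\ge0).$$
The function $G$ is non-decreasing in each variable. By homogeneity, and because $\theta\ge p/2$,
$$|g(x,y)|\le C\,G(|x|,|y|)\le C|xy|^{p/2}.\tag{4.2}$$

The subtraction of $L'$ doubles the range of finite moments, because a large remainder requires two large movements.

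**Lemma 4.1.** *For $K>0$ and $1\le q<2/\rho$,*
$$\mathbf E\sup_{0\le a\le b\le K}\big||L_b-L_a|^p-(L'_b-L'_a)\big|^q<\infty .$$
*Consequently $B$ is locally bounded, and the same moment bound holds for $\xi$.*

**Proof.** Remove from $L$ and $L'$ the jumps at the times when $|\Delta L|>1$. The resulting Lévy processes $\hat L,\hat L'$ have bounded jumps, so their suprema on $[0,K]$ have all moments.

Let $x_1,\dots,x_N$ be the moduli of the removed jumps of $L$ in $[0,K]$, and let $x_0=2\sup_{[0,K]}|\hat L|$. Repeated use of (4.2), together with the subadditivity of $|\cdot|^{p/2}$, gives
$$\Big|\big|\textstyle\sum_jy_j\big|^p-\sum_j|y_j|^p\Big|\le C\displaystyle\sum_{i<j}|y_iy_j|^{p/2}$$
for all finite real sequences. The supremum in the lemma is therefore at most
$$x_0^p+2\sup_{[0,K]}|\hat L'|+C\sum_{0\le i<j\le N}(x_ix_j)^{p/2}.$$
Given the Poisson variable $N$, the $x_j$ are independent and have finite moments of order $qp/2<\alpha$. Hence the conditional $q$-th moment of the last sum is at most $CN^{2q}$. ∎

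The field $\xi$ is centred and stationary, and its values on disjoint intervals are independent. Put
$$L^n_t=n^{1/\alpha}L_{t/n},\qquad \xi^n(a,b)=n^\rho\xi(a/n,b/n).$$
The process (2.1) built from $L^n$ equals $n^\rho L'_{t/n}$ up to a deterministic linear function, which disappears on centring. Thus $(L^n,\xi^n)$ has the law of $(L,\xi)$, for every real $n>0$. Moreover, for $a\le b\le d$,
$$\xi(a,d)-\xi(a,b)-\xi(b,d)=g(L_b-L_a,L_d-L_b)-\mathbf Eg(L_b-L_a,L_d-L_b).\tag{4.3}$$

We call $q$ *admissible* if $\alpha/\theta<q<2/\rho$ and $q\le2$. Admissible exponents exceed $1$. For $p<\alpha$ the value $q=2$ is admissible. For $p=\alpha$, every $q<2$ close enough to $2$ is admissible.

**Lemma 4.2.** *Let $q$ be admissible and $K\ge1$. Let $I,J\subset[0,\infty)$ be compact intervals of length at most $\delta\le1$, with $\max J-\min I\le K$. The oscillation $O$ of $\xi$ on $\{(a,b)\in I\times J:a\le b\}$ satisfies $\mathbf EO^q\le C\delta$.*

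**Proof.** By scaling and Lemma 4.1, the supremum of $|\xi|$ over the subintervals of an interval of length $2\delta$ has $q$-th moment at most $C\delta^{q\rho}\le C\delta$. This settles the case $\min J\le\max I$.

Otherwise put $a_1=\max I$, $b_0=\min J$ and $y=|L_{b_0}-L_{a_1}|$. Let $u,v$ be the oscillations of $L$ on $I,J$. The variables $y,u,v$ are independent. Two applications of (4.3) give
$$|\xi(a,b)-\xi(a_1,b_0)|\le|\xi(a,a_1)|+|\xi(b_0,b)|+\Gamma+\mathbf E\Gamma,\qquad \Gamma=C\big(G(y,u)+G(y+u,v)\big).$$
It remains to bound $\mathbf E\Gamma^q$.

We have $\mathbf P(u>x)\le C\delta x^{-\alpha}$ for all $x>0$, and likewise for $v$. Since $G$ is monotone, for fixed $z\ge0$ we get
$$\mathbf E\,G(z,u)^q\le C\delta\int_0^\infty G(z,x)^qx^{-1-\alpha}\,dx=C'\delta\,z^{qp-\alpha},$$
and likewise for $v$. The integral converges at $0$ because $q\theta>\alpha$, and at infinity because $q(p-\theta)\le qp/2<\alpha$. Finally $0<qp-\alpha<\alpha$, so $\mathbf E(y+u)^{qp-\alpha}\le C$. Hence $\mathbf E\Gamma^q\le C\delta$. ∎

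## 5. Convergence for all smooth clocks

### 5.1 A uniform bound

**Proposition 5.1.** *Let $q$ be admissible, $s>1$, $K\ge1$ and $A>0$. Let $\mathcal C$ be a deterministic set of clocks with $K^{-1}\le\dot\tau\le K$. Suppose that, for all small $\varepsilon$, it can be covered by $\exp(A\varepsilon^{-1/s})$ sets of diameter at most $\varepsilon$ in the supremum norm. Then almost surely, for all large $n$,*
$$\sup_{\tau\in\mathcal C}\|R_n(L,\tau)\|\le C\,n^{-\rho+1/q}\,(An^{1/s})^{1-1/q}.$$
*The constant $C$ depends only on $K,s,q,p$ and the law of $L$.*

**Proof.** Fix a large $n$. For $m\ge0$ set
$$H_m=A(2^mn)^{1/s},\qquad a_m=(2^{-m}n/H_m)^{1/q},\qquad e_m=a_mH_m=2^{-m}n\,a_m^{1-q}.$$
Then $a_m\le a_{m-1}\le4a_m$. Since $q-1\le1<s$, the sequence $e_m=e_02^{-m(1-(q-1)/s)/q}$ is summable. Put $f_i=n^\rho\xi(\tau(\frac{i-1}n),\tau(\frac in))$. By (4.1), we must show that $|\sum_{i\le j}f_i|\le Ce_0$ for all $j\le n$ and all $\tau\in\mathcal C$.

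*Step 1. Decomposition.* By intersecting covers we obtain nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal C$. The cells of $\mathcal P_m$ have diameter at most $2^{-m}/n$, and $\ln|\mathcal P_m|\le CH_m$. Choose a clock $\tau_P$ in every cell $P$.

Given $\tau$, let $P\in\mathcal P_m$ be its cell. Let $f_{i,m}$ be the value of $f_i$ for $\tau_P$, and put $f_{i,-1}=0$. Let $I_i$ be the smallest compact interval containing $\{\sigma(i/n):\sigma\in P\}$.

For $m\ge1$, let $O_{i,m}$ be the oscillation of $n^\rho\xi$ on $\{(a,b)\in I_{i-1}\times I_i:a\le b\}$. For $m=0$, let $O_{i,0}$ be twice the supremum of $n^\rho|\xi|$ on that set. The sequence $O_{i,m}$ is non-increasing in $m$, and it bounds both $|f_i-f_{i,m}|$ and $|f_{i,m+1}-f_{i,m}|$. By Lemmas 4.1 and 4.2,
$$\mathbf EO_{i,m}^q\le C2^{-m}.\tag{5.1}$$

Let $\mu_i=\inf\{m:O_{i,m}>a_m\}\le\infty$, and define
$$\zeta_{i,m}=(f_{i,m}-f_{i,m-1})\mathbb I_{\{\mu_i>m\}},\qquad \zeta'_{i,m}=a_m\mathbb I_{\{O_{i,m}>a_m\}}.$$
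Write $f_i=\sum_{m\ge0}\zeta_{i,m}+r_i$. If $\mu_i=\infty$ then $r_i=0$, since $a_m\to0$. If $\mu_i=m<\infty$ then $r_i=f_i-f_{i,m-1}$, which for $m\ge1$ is bounded by $a_{m-1}$ in modulus. Hence
$$|r_i|\le O_{i,0}\mathbb I_{\{O_{i,0}>a_0\}}+4\sum_{m\ge1}\zeta'_{i,m}.\tag{5.2}$$
By (5.1), $\mathbf E\zeta'_{i,m}\le Ce_m/n$ and $\mathbf E|r_i|\le Ce_0/n$. Since $\mathbf Ef_i=0$, we obtain
$$\Big|\sum_{i\le j}f_i\Big|\le\sum_{m\ge0}\Big|\sum_{i\le j}(\zeta_{i,m}-\mathbf E\zeta_{i,m})\Big|+\sum_{i\le n}|r_i|+Ce_0.\tag{5.3}$$

*Step 2. The truncated terms.* The variables $\zeta_{i,m}$ and $\zeta'_{i,m}$ depend on $\tau$ only through its cell $P\in\mathcal P_m$. They are bounded by $4a_m$. By (5.1), their second moments are at most $Ca_m^{2-q}2^{-m}=Ca_m^2H_m/n$.

They are functions of the increments of $L$ between the times $\tau_P(\frac{i-1}n)-\frac1n$ and $\tau_P(\frac in)+\frac1n$. They are therefore independent when $i$ runs through a residue class modulo $[2K]+2$. Bernstein's inequality, applied in each class, gives for $\lambda\ge1$
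$$\mathbf P\Big(\Big|\sum_{i\le j}(\zeta_{i,m}-\mathbf E\zeta_{i,m})\Big|>\lambda e_m\Big)\le C\exp(-c\lambda H_m),$$
and the same bound holds for $\zeta'$.

Choose $\lambda$ large, independently of $A$. The union over $j$, $P$ and $m$ then has probability at most $Cn\sum_m\exp(-H_m)$, which is summable in $n$. Thus almost surely, for large $n$, the terms involving $\zeta$ and $\zeta'$ in (5.2) and (5.3) contribute at most $C\sum_me_m\le Ce_0$.

*Step 3. The large remainders.* Let $N\le n<2N$, where $N$ is a power of two. For $0\le l\le KN$ set
$$M_l=N^\rho\sup\{|\xi(a,b)|:l/N\le a\le b\le(l+K+3)/N\}.$$
For every $\tau$, each $O_{i,0}$ is at most $4M_l$ for some $l$, and each $l$ is used for at most $4K+1$ values of $i$.

Let $\bar a,\bar e$ be the values of $a_0,e_0$ with $N$ in place of $n$. Then $\bar a\le a_0$ and $\bar e\le e_0$. Uniformly in $\tau$ and in $n\in[N,2N)$,
$$\sum_iO_{i,0}\mathbb I_{\{O_{i,0}>a_0\}}\le CT_N,\qquad T_N=\sum_lM_l\mathbb I_{\{4M_l>\bar a\}}.$$
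Choose $q'\in(q,2/\rho)$. Lemma 4.1 gives $\mathbf ET_N\le CN\bar a^{1-q'}=C\bar e\,\bar a^{q-q'}$. As $\bar a$ grows like a positive power of $N$, the expectations of $T_N/\bar e$ are summable over powers of two. Hence $T_N/\bar e\to0$ almost surely, which completes the proof. ∎

### 5.2 The upper bound in Theorem 2.1, and Theorem 2.2(i) for $Y=0$

We use the Kolmogorov–Tikhomirov bound ([8], [15, Theorem 2.7.1]). It states that, for $0<\varepsilon\le\eta$, a ball of radius $\eta$ in $C^s[0,1]$ can be covered by $\exp(C_s(\eta/\varepsilon)^{1/s})$ sets of diameter at most $\varepsilon$ in the supremum norm.

Proposition 5.1 with $q=2$, $K=2$ and $A=C_s\eta^{1/s}$ gives the upper bound in Theorem 2.1.

Every $C^s$ clock lies in one of the countably many sets $\{K^{-1}\le\dot\tau\le K,\ \|\tau\|_s\le K\}$, $K\in\mathbb N$. For $p<\alpha$ and $q=2$, the exponent of $n$ in Proposition 5.1 is negative when $s>s_1$. For $p=\alpha$ it equals $-(1-1/q)(1-1/s)<0$. This proves Theorem 2.2(i) for $s>s_1$.

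Now let $s=s_1$ be an integer. Apply the proposition to the sets $\{K^{-1}\le\dot\tau\le K,\ \|\tau-\pi\|_s\le1/l\}$, where $K,l\in\mathbb N$ and $\pi$ is a polynomial with rational coefficients. Polynomials are dense in $C^s$ for integer $s$. So, outside one null set, every $C^s$ clock satisfies $\limsup_n\|R_n(L,\tau)\|\le C_Kl^{-1/(2s)}$ for some $K$ and all $l$. Let $l\to\infty$. ∎

## 6. Clocks that change the limit

In this section $p<\alpha$ and $Y=0$.

### 6.1 Shifting the grid on blocks

Fix a smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1/4$ and $\phi=1/4$ on $[1/4,3/4]$. Let $\sigma$ be a deterministic clock with $|\dot\sigma-1|\le1/2$.

Given $s>1$ and $0<\eta_0\le1$, let $k$ be the least power of two with $k\ge\eta_0^{-1/s}n^{1-1/s}$, and put $H=[n/k]$. Both $k$ and $H$ tend to infinity with $n$. For $\mathbf w\in\{0,1\}^H$ define
$$\sigma_{\mathbf w}(t)=\sigma(t)+\frac1n\sum_{l=0}^{H-1}w_l\,\phi(nt/k-l).$$
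For large $n$ this is a clock. Since $1/n\le\eta_0(n/k)^{-s}$, we have
$$\|(\sigma_{\mathbf w}-\sigma)^{(r)}\|\le C\eta_0(n/k)^{r-s}\quad(0\le r\le[s]+1),\qquad \|\sigma_{\mathbf w}-\sigma\|_s\le C\eta_0.\tag{6.1}$$
We also note that, for large $n$,
$$\gamma_n:=n^{-\rho}H\sqrt k\ge c\,\eta_0^{\frac1{2s}}\,n^{\frac12+\frac1{2s}-\rho}.\tag{6.2}$$

Put $t_i=n\sigma(i/n)$ and $t_i'=t_i+\phi(i/k-[i/k])$. Switching $w_l$ from $0$ to $1$ adds $n^{-\rho}D_l$ to the terminal error, where
$$D_l=\sum_{i=lk+1}^{(l+1)k}\big(\xi^n(t'_{i-1},t'_i)-\xi^n(t_{i-1},t_i)\big).$$
The endpoints of the blocks do not move. Hence the $D_l$ are independent and centred, and the contributions of $L'$ cancel in each of them.

**Lemma 6.1.** *There is $c>0$, independent of $\sigma,\eta_0,n,l$, such that for large $n$*
$$\mathbf P(D_l\ge c\sqrt k)\ge c,\qquad \mathbf P(D_l\le-c\sqrt k)\ge c .$$

**Proof.** Fix $q\in(2,2/\rho)$. The variable $D_l$ is a difference of two sums of independent centred variables. Lemma 4.1 and Rosenthal's inequality give $\mathbf E|D_l|^q\le Ck^{q/2}$.

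We next show that $\mathbf ED_l^2\ge ck$. At least $k/4$ indices $i$ in the block satisfy $t_i'=t_i+1/4$. For each of them, let $u_i,v_i$ be the increments of $L^n$ over $(t_i,t_i']$ and $(t'_i,t_{i+1}]$. These intervals have lengths in $[1/4,5/4]$. They form one cell of the unshifted grid, but lie in two different cells of the shifted grid. Therefore
$$\mathbf E[D_l\mid u_i,v_i]=\psi_1(u_i)+\psi_2(v_i)-|u_i+v_i|^p\tag{6.3}$$
for some continuous functions $\psi_1,\psi_2$.

If $\alpha\ge1$, put $I=[-1,1]$. If $\alpha<1$, let $I$ be $[1,2]$ or $[-2,-1]$, on a side charged by $\nu$. The densities of $u_i$ and $v_i$ are bounded below on $I$ by a fixed positive constant.

The function $|x+y|^p$ is not a sum of a function of $x$ and a function of $y$ on $I^2$. In the first case, its mixed difference at the four corners is non-zero. In the second case $p<1$, and its mixed derivative is non-zero. Such sums form a closed subspace of $L^2(I^2)$, so the second moment of (6.3) is at least $c>0$.

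The pairs $(u_i,v_i)$ are independent, so the centred variables (6.3) are projections of $D_l$ onto mutually orthogonal subspaces. Bessel's inequality gives $\mathbf ED_l^2\ge ck$.

Hölder's inequality now yields $\mathbf E|D_l|\ge c\sqrt k$. As $\mathbf ED_l^+=\mathbf ED_l^-=\frac12\mathbf E|D_l|$, the Paley–Zygmund inequality finishes the proof. ∎

By Hoeffding's inequality, any fixed family of $H'$ blocks satisfies
$$\min\Big(\sum D_l^+,\sum D_l^-\Big)\ge c_0H'\sqrt k\quad\text{with probability at least }1-2e^{-c_0H'},\tag{6.4}$$
for some constant $c_0>0$.

**Proof of the lower bound in Theorem 2.1.** Take $\sigma=\mathrm{id}$ and $\eta_0=\eta/C$, with $C\ge1$ from (6.1). Let $w_l=\mathbb I_{\{D_l>0\}}$. Both $\sigma$ and $\sigma_{\mathbf w}$ lie in the ball. By (6.4) and the Borel–Cantelli lemma, their terminal errors almost surely differ by at least $c_0\gamma_n$ for all large $n$. Now use (6.2). ∎

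### 6.2 Approximating a prescribed process

From now on $n$ is a power of two, so that $H=n/k$.

**Lemma 6.2.** *Let $Z$ be a continuous process with $Z_0=0$. Suppose either that $s<s_1$, or that $s=s_1$ and the Lipschitz constant of $Z$ is at most $c\,\eta_0^{1/(2s)}$ for a sufficiently small constant $c$. For every $\varepsilon>0$ and all large $n$, there is a random $\mathbf w$ with*
$$\mathbf P(\|R_n(L,\sigma_{\mathbf w})-Z\|>\varepsilon)<\varepsilon .$$

**Proof.** Divide $[0,1]$ into $J$ equal intervals, where $J$ is a fixed power of two. For large $n$, each interval consists of $H/J$ blocks.

By (6.4), with probability tending to one, the sums $n^{-\rho}\sum D_l^+$ and $n^{-\rho}\sum D_l^-$ over each interval are at least $c_0\gamma_n/J$. By (6.2), under either assumption and with probability tending to one, this is at least the modulus of the increment of $Z$ over that interval.

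On this event, proceed from left to right in each interval. Switch on the blocks for which $D_l$ has the sign of the increment of $Z$, and stop when the accumulated sum of the $n^{-\rho}D_l$ first reaches that increment. Off this event put $\mathbf w=0$.

Let $W_l$ be the largest modulus of a partial sum of the terms of $D_l$. On the event just described,
$$\|R_n(L,\sigma_{\mathbf w})-Z\|\le\|R_n(L,\sigma)\|+(J+1)\,n^{-\rho}\max_lW_l+2\sup_{|t-u|\le1/J}|Z_t-Z_u| .$$
Doob's inequality gives $\mathbf E\|R_n(L,\sigma)\|^2\le Cn^{1-2\rho}$ and $\mathbf E\max_lW_l^2\le\sum_l\mathbf EW_l^2\le Cn$. Since $\rho>1/2$, the first two terms tend to zero in probability. Choose first $J$ and then $n$ large. ∎

### 6.3 Theorem 2.2(ii) and (iii) for $Y=0$

We need an elementary bound for lacunary sums. Let $s\notin\mathbb N$, $H_1\ge1$ and $H_{j+1}\ge2H_j$. Then
$$\|h_j^{(r)}\|\le C\eta_0H_j^{r-s}\quad(0\le r\le[s]+1)\qquad\Longrightarrow\qquad\Big\|\sum_jh_j\Big\|_s\le C'\eta_0.\tag{6.5}$$
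Indeed, for $\gamma=s-[s]\in(0,1)$ we have $\sum_j\min(H_j^{-\gamma},xH_j^{1-\gamma})\le Cx^\gamma$ for all $x>0$.

In case (ii) we may increase $s$ slightly, so assume that $s\notin\mathbb N$. Put $\eta_0=\eta/C'$, with $C'\ge1$.

We construct random clocks $\tau_0=\mathrm{id},\tau_1,\dots$, each taking finitely many values. Suppose $\tau_{j-1}$ is given, and apply Lemma 6.2 to each of its possible values $\sigma$. This gives a deterministic power of two $n_j$ and random vectors $\mathbf w(\sigma)$ such that
$$\mathbf P\big(\|R_{n_j}(L,\sigma_{\mathbf w(\sigma)})-Z\|\le2^{-j}\text{ for all these }\sigma\big)\ge1-2^{-j}.$$
We also take $n_j$ so large that the corresponding number of blocks satisfies $H_j\ge n_{j-1}\ge2H_{j-1}$ for $j\ge2$.

Set $\tau_j=\sigma_{\mathbf w(\sigma)}$ on $\{\tau_{j-1}=\sigma\}$. By (6.1) and (6.5), $\|\tau_j-\mathrm{id}\|_s\le\eta\le1/2$, so the induction can continue. The limit $\tau$ satisfies the same bound, and $\tau(1)=1$.

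Every point $i/n_j$ is a block endpoint at all later stages, so it is never moved again. Hence $R_{n_j}(L,\tau)=R_{n_j}(L,\tau_j)$, and the Borel–Cantelli lemma completes the proof. ∎

## 7. Non-anticipating clocks

Again $p<\alpha$ and $Y=0$. The next lemma bounds the bias caused by stopping. The kernel $|x|^{p-\alpha}$ in its proof is familiar from the Tanaka-type formulae of Salminen and Yor [11].

**Lemma 7.1.** *For every $K\ge1$ there is a bounded function $\chi$, with $\chi(y)\to0$ as $|y|\to\infty$, having the following property. Let $u,\delta$ be $\mathcal F_0$-measurable with $K^{-1}\le u\le u+\delta\le K$, and let $T$ be a stopping time with values in $[u,u+\delta]$. Then, for $y\in\mathbb R$,*
$$\big|\mathbf E\big[|y+L_T|^p-|y+L_u|^p\mid\mathcal F_0\big]\big|\le\delta\chi(y).$$

**Proof.** Let $\mathcal A$ be the Lévy operator of $L$, and let $F_\varepsilon(x)=(x^2+\varepsilon^2)^{p/2}$. By strict stability, $\mathcal AF_\varepsilon(x)$ is homogeneous of degree $p-\alpha$ in $(x,\varepsilon)$.

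It is bounded on the half-circle $x^2+\varepsilon^2=1$. Indeed, there $z\mapsto F_\varepsilon(x+z)$ has uniformly bounded first and second derivatives for $|z|\le1/2$, and it is at most $(1+|z|)^p$ with $p<\alpha$. Hence
$$|\mathcal AF_\varepsilon(x)|\le C(x^2+\varepsilon^2)^{(p-\alpha)/2}\le C|x|^{p-\alpha}.$$

By Itô's formula, $F_\varepsilon(y+L_t)-\int_0^t\mathcal AF_\varepsilon(y+L_r)\,dr$ is a local martingale. It is a martingale, since $\mathcal AF_\varepsilon$ is bounded and $\sup_{t\le K}|L_t|^p$ is integrable. Apply optional stopping at $u$ and $T$, and let $\varepsilon\to0$. This gives the assertion with
$$\chi(y)=C\sup_{1/K\le r\le K}\mathbf E|y+L_r|^{p-\alpha}.$$
Here $-1<p-\alpha<0$, and the densities of these $L_r$ are bounded by $C(1+|x|)^{-1-\alpha}$ (see [12]). So $\chi$ is bounded and vanishes at infinity. ∎

Since $L'$ is a martingale and $B$ is Lipschitz on $[1/K,K]$, the case $y=0$ gives
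$$|\mathbf E[\xi(0,T)\mid\mathcal F_0]|\le C\delta.\tag{7.1}$$

### 7.1 Convergence for $s>s_0$

As $s_0<3/2$, we may assume that $s<2$. Fix $K$, and let
$$\Omega_K=\{K^{-1}\le\dot\tau\le K,\ \|\tau\|_s\le K\},\qquad\delta=Kn^{1-s}.$$
We work with $L^n$ and the filtration $(\mathcal F_{t/n})$. On $\Omega_K$, the stopping times $t_i=n\tau(i/n)$ have gaps in $[1/K,K]$, and consecutive gaps differ by at most $\delta$.

We enforce these properties on all of $\Omega$. Put $\tilde t_0=0$, and let $\tilde t_i$ be the point of $\tilde t_{i-1}+\Theta_i$ closest to $t_i$, where
$$\Theta_1=[1/K,K],\qquad\Theta_i=\{u\in[1/K,K]:|u-(\tilde t_{i-1}-\tilde t_{i-2})|\le\delta\}\quad(i\ge2).$$
The interval $\Theta_i$ is known at time $\tilde t_{i-1}$. Thus the $\tilde t_i$ are stopping times, and they agree with the $t_i$ on $\Omega_K$.

Condition on the past at $\tilde t_{i-1}$, and use the strong Markov property. By Lemma 4.1, $\xi^n(\tilde t_{i-1},\tilde t_i)$ has a bounded conditional second moment. By (7.1), its conditional mean is at most $C\delta$ in modulus for $i\ge2$. Doob's inequality for the martingale part yields
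$$\big(\mathbf E[\|R_n(L,\tau)\|^2\,\mathbb I_{\Omega_K}]\big)^{1/2}\le Cn^{-\rho}(\sqrt n+n\delta)\le C(n^{1/2-\rho}+n^{2-s-\rho})\to0 .$$
Since $\mathbf P(\Omega_K)\to1$ as $K\to\infty$, Theorem 2.3(i) follows for $Y=0$. ∎

### 7.2 Failure at $s=s_0$

Let $s=s_0$, $n_j=4^j$ and $0<\eta_0\le1/4$. Choose a smooth $\varphi\ge0$ supported in $(1/2,3/2)$, with $\varphi(1)=1$. Take $\chi$ from Lemma 7.1 with $K=4$. Put $c_1=\dot B(2)>0$, and choose $y_0$ such that $\chi(y)\le c_1/2$ for $|y|>y_0$.

Starting from $\tau_0=\mathrm{id}$, define
$$\tau_j(t)=\tau_{j-1}(t)+\eta_0n_j^{-s}\sum_{l=0}^{n_j/2-1}w_{j,l}\,\varphi(n_jt-2l),$$
where $w_{j,l}$ is the indicator of the event
$$\big|L_{\tau_{j-1}((2l+1/2)/n_j)}-L_{\tau_{j-1}(2l/n_j)}\big|>y_0\,n_j^{-1/\alpha}.$$
In words, a step is prolonged slightly if its first half contains a large increment.

By (6.5), for small $\eta_0$ all the $\tau_j$ and their limit $\tau$ lie within $\eta$ of the identity in $C^s$. Clearly $\tau(1)=1$.

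*Step 1. The clock is non-anticipating.* Call the intervals $[2l/n_j,(2l+2)/n_j]$ the blocks of level $j$. Their quarters are the blocks of level $j+1$.

We claim that, on every block of level $j$ with left endpoint $t$, the time $\tau_{j-1}(t)$ is a stopping time and the restriction of $\tau_{j-1}$ to the block is $\mathcal F_{\tau_{j-1}(t)}$-measurable. Since $\tau_{j-1}$ is increasing, this makes all its values stopping times.

The claim is clear for $j=1$. Assume it for $j$. On the first quarter of a block, $\tau_j=\tau_{j-1}$. On the other three quarters, $\tau_j$ is known at the stopping time $\tau_{j-1}((2l+1/2)/n_j)$ and is not smaller than it. This proves the claim for $j+1$.

Finally, $\tau(t)$ is an increasing limit of stopping times, and hence a stopping time.

*Step 2. The bias.* Fix $n=n_j$. Later stages do not move the points $i/n$, so $R_n(L,\tau)=R_n(L,\tau_j)$.

Consider one block of level $j$. Rescale time by $n$, take the start of the block as the origin, and condition on the past at that time. The two cells of the block are
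$$(0,u+w\delta]\quad\text{and}\quad(u+w\delta,u'],\qquad\text{where }\ \delta=\eta_0n^{1-s},\quad w=\mathbb I_{\{|L_v|>y_0\}} .$$
By Step 1 the numbers $v,u,u'$ are known. They satisfy $v,\,u-v\in[1/4,3/4]$ and $u'-u\in[1/2,3/2]$.

The remainder of the second cell has mean zero, because its endpoints are known at time $v$, before it begins. Also $\mathbf E\xi(0,u)=0$. The mean contribution of the block is therefore $\mathbf E[w(\xi(0,u+\delta)-\xi(0,u))]$.

Lemma 7.1 and the concavity of $B$ give
$$\mathbf E[\xi(0,u+\delta)-\xi(0,u)\mid\mathcal F_v]\le\delta\chi(L_v)-\big(B(u+\delta)-B(u)\big)\le\delta\,(\chi(L_v)-c_1).$$
So the mean contribution is at most $-\frac12c_1\delta\,\mathbf P(|L_{1/4}|>y_0)=-c\delta$.

Sum over the $n/2$ blocks. Their conditional second moments are bounded by Lemma 4.1, so
$$R_n(L,\tau)_1\le-\tfrac c2\,n^{1-\rho}\delta+n^{-\rho}M_n=-\tfrac c2\,\eta_0+n^{-\rho}M_n,\qquad\mathbf EM_n^2\le Cn,$$
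where $M_n$ is a sum of martingale differences. Along $n=4^j$ the last term tends to zero almost surely. This proves Theorem 2.3(ii) for $Y=0$. ∎

## 8. Passage to sums of processes

Let $p>1$, and let $Y$ be as in (A). Fix a path and $K\ge1$. Let $m_n(r)$ be the sum of the oscillations of $L$ and $Y$ on $[r-K/n,r+K/n]\cap[0,K]$.

We use the inequality $\big||x+y|^p-|x|^p\big|\le p(|x|+|y|)^{p-1}|y|$. For every clock with $\dot\tau\le K$ it gives
$$\|R_n(X,\tau)-R_n(L,\tau)\|\le p\int_0^Km_n(r)^{p-1}\,|dY|(r).$$
The functions $m_n$ are uniformly bounded, and they tend to zero outside the countable set of jump times of $L$. The finite measure $|dY|$ has no atoms. By dominated convergence, the right-hand side tends to zero.

Thus $X$ and $L$ have asymptotically the same error on every clock. This completes the proofs of Theorems 2.2 and 2.3. ∎
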